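# Reproducing PAM Can Cost More Than Solving $k$-medoids

Claude

*Autonomous unpublished manuscript*

## Abstract

BanditPAM and BanditPAM++ reproduce the PAM heuristic for $k$-medoids from few distance computations, provided that few candidate medoids are nearly tied. We ask whether random sampling of the data is enough to rule out such ties. For $n$ independent points from an arbitrary distribution on a metric space of fixed dimension $D$ and polynomial spread, the answer depends sharply on $k$. For $2\le k\le\log n$ and $O(k)$ swaps, the optimal number of distance computations for reproducing PAM is
$$n^{2-2/(D+2)}\exp\big(\Theta(\sqrt{k\log n})\big).$$
When $D>8$ and $k=\lceil\log n\rceil$, it is $\tilde\Theta(n^2)$. In contrast, a *globally optimal* set of medoids takes only $\tilde\Theta(n^{2-2/(D+2)})$ distance computations throughout this range. The cause is that PAM's early medoids can measure the sampling noise and cancel it, which restores the ties that sampling had broken.

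## 1 Introduction

In $k$-medoids clustering, we are given datapoints $\mathcal X=(x_1,\dots,x_n)$ and a distance $d$. We seek a set $M$ of $k$ datapoints that minimizes
$$L(M)=\sum_{s=1}^n d(M,x_s),\qquad d(M,x)=\min_{m\in M}d(m,x).\tag{1}$$
The problem needs no coordinates, so it applies to strings, trees and other objects whose distances are expensive to evaluate. Algorithms are therefore compared by the number of distances they compute.

The standard heuristic is Partitioning Around Medoids (PAM) [3]. BanditPAM [2] and BanditPAM++ [1] aim to return exactly PAM's answer while sampling only some of the distances. Tiwari et al. [1] express the cost of one BanditPAM++ iteration as $O(c(k)\,n\log kn)$. The problem-dependent factor $c(k)$ reflects the gaps between competing candidates, and its growth is left open.

Their experiments draw each dataset with replacement from a larger population. Such sampling perturbs the loss of every candidate, and random perturbations tend to break ties. This suggests a question: *does sampling alone supply the gaps, and do they survive as PAM adds medoids?* The second part is delicate, because each step of PAM depends on medoids chosen from the same sample.

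**Contributions:** We answer this question for metrics of bounded dimension $D$, with no assumption on gaps, densities or convexity. Let $\alpha=2-2/(D+2)$. Table 1 lists our matching upper and lower bounds. The upper bounds come from one algorithm, NetPAM, which is described in Section 4 and analyzed in Section 5. The lower bounds, in Section 6, hold for all randomized algorithms. They show that the worst-case dependence on $k$ is far from polynomial, and that even for $k=2$, reproducing PAM is harder than exact optimization by more than any power of $\log n$.

| Task | Range | Distance computations |
|---|---|---|
| Global optimum | $1\le k\le\log^2n$ | $\tilde\Theta(n^\alpha)$ |
| PAM's output, $O(k)$ swaps | $2\le k\le\log n$ | $n^\alpha\exp(\Theta(\sqrt{k\log n}))$ |
| PAM's output, $D>8$ | $\log n\le k\le\log^2n$ | $\tilde\Theta(n^2)$ |

*Table 1: Optimal cost on $n$ independent samples, for the worst distribution.*

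## 2 Related Work

FastPAM1 [4] reproduces a PAM iteration in $O(n^2)$ time. BanditPAM and BanditPAM++ are nearly linear under assumptions on the gaps, and may revert to exhaustive computation otherwise.

More is known for $k=1$. Approximation in arbitrary metrics is well studied [9, 10]. For the exact medoid, TOPRANK [5] takes $\tilde O(n^{5/3})$ time under a condition on the distribution of losses. The trimed algorithm [6] takes $O(n^{3/2})$ expected time on Euclidean samples under density and quadratic-growth conditions. The bandit methods [7, 8] have gap-dependent guarantees. These bounds can be smaller than ours when their hypotheses hold. We determine the cost without such hypotheses, and for many medoids.

Our algorithm combines known devices: shared reference points [8], the fixed permutation of [1], multilevel Monte Carlo [11], and nested nets [12, 13]. We measure hardness by a variant of the zooming dimension [14]. Grill et al. [15] bounded a similar quantity for Brownian motion. Our bounds on it are in the spirit of isolation lemmas [16, 17] and the Littlewood–Offord inequality [18].

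Two earlier phenomena resemble our separation. Adaptive reuse of a sample causes overfitting [19]. Also, predicting the output of local search can be PSPACE-complete for an NP optimization problem [20]. Our separation is unconditional, concerns distance computations, and holds on independent samples.

## 3 Preliminaries and Background

**Notation:** Logarithms are in base 2, balls $B(c,r)$ are closed, and $d(\emptyset,x)=\infty$. A set is *$r$-separated* if its pairwise distances are at least $r$. We fix constants $D,K,B\ge1$ and take $n$ sufficiently large. Implied constants, and constants named $C$, may depend on $D,K,B$. Tildes hide powers of $\log n$. We set $\gamma=2D/(D+2)$, so that $\alpha=1+\gamma/2$.

**Data model:** A finite metric space $\Omega$ is *admissible* if:

1. for all $0<r\le R$, an $r$-separated subset of a ball of radius $R$ has at most $K(R/r)^D$ points, and
2. all nonzero distances lie in $[1,n^B]$.

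The first condition is the Assouad form of bounded doubling dimension. Together the conditions give $|\Omega|\le Kn^{BD}$. The dataset consists of $n$ independent draws from an arbitrary distribution $P$ on $\Omega$. Both $\Omega$ and $P$ are unknown and may depend on $n$. An algorithm learns about the data only by querying values $d(x_i,x_j)$.

**PAM:** The BUILD phase adds $k$ medoids one at a time, each minimizing (1) given its predecessors. The SWAP phase repeatedly makes the best exchange of a medoid for a nonmedoid. It stops when no exchange lowers the loss, or after $T$ exchanges. Ties are broken by index.

**Complexity measures:** Let $Q_{\rm PAM}(n,k,T)$ be the least query budget with which a randomized algorithm returns PAM's final medoids with probability at least $2/3$, for every admissible $\Omega$ and every $P$. The probability covers both the data and the algorithm, and copies of a point are interchangeable in the output. Define $Q_{\rm OPT}(n,k)$ in the same way for returning a minimizer of (1).

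## 4 NetPAM: Sampling Along Nested Nets

NetPAM rests on a subroutine $\mathrm{Search}(M,j)$, where $|M|+j\le k$. It returns the minimum of $L(M\cup Y)$ over sets $Y$ of between $1$ and $j$ datapoints, together with all minimizers. A BUILD step is one call with $j=1$. A SWAP step is $k$ such calls, one for each removed medoid. The call $\mathrm{Search}(\emptyset,k)$ finds the global optimum.

### 4.1 Nested nets

Let $I$ be the least integer with $2^I>n^B$. We build sets $\{x_1\}=V_I\subseteq\dots\subseteq V_0$, where $V_i$ is a maximal $2^i$-separated subset of $\mathcal X$. Thus $V_0$ contains one copy of each distinct datapoint. Each point of $V_i$ gets a parent in $V_{i+1}$ at distance less than $2^{i+1}$. This takes $O(n\log n)$ queries (Appendix 1).

For $Y\subseteq V_0$, let $Y^{(i)}$ be the set of its ancestors in $V_i$. Replacing $Y^{(i)}$ by $Y^{(i+1)}$ changes each term of the loss by at most $2^{i+1}$. At fine levels, this change can therefore be estimated from few reference points.

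### 4.2 One permutation for all calls

As in [1], we draw one uniform permutation $\pi$ of the data. For an accuracy $\eta$, put $A=40kI^2\log n$ and $m_i=\min\{n,\lceil An^24^i/\eta^2\rceil\}$. Define
$$\hat L_\eta(Y)=L(M\cup\{x_1\})+\sum_{i=0}^{I-1}\frac n{m_i}\sum_{s=1}^{m_i}\Big[d(M\cup Y^{(i)},x_{\pi(s)})-d(M\cup Y^{(i+1)},x_{\pi(s)})\Big].\tag{2}$$

> **Algorithm 1:** $\mathrm{Search}(M,j)$
>
> 1. Query all distances from $M\cup\{x_1\}$. Set $S\leftarrow V_0$.
> 2. For $\eta=2^{2I},2^{2I-1},\dots,1$:
>    - For each $i<I$, query the distances from $S^{(i)}\cup S^{(i+1)}$ to $x_{\pi(1)},\dots,x_{\pi(m_i)}$.
>    - Evaluate $\hat L_\eta(Y)$ for all $Y\subseteq S$ with $1\le|Y|\le j$.
>    - Replace $S$ by the union of those $Y$ whose estimate is within $2\eta$ of the smallest.
> 3. Return the minimum and the minimizers of $\hat L_1$.

In the last round every $m_i$ equals $n$, so the final estimates are exact.

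## 5 Analysis of the Algorithm

We first bound the cost on a fixed dataset and then use the randomness of the data. Proofs are deferred to Appendix 2.

For a call $(M,j)$, let $S(\eta)$ be the union of all feasible $Y$ whose loss $L(M\cup Y)$ is within $\eta$ of the minimum. The *crowding number* $\chi(M,j)$ is the least $\chi\ge1$ such that $S(\eta)$ can be covered by
$$\chi\cdot\big(1+(\eta/s)^\gamma\big)$$
balls of radius $s$, for all powers of two $1\le\eta\le2^{2I+3}$ and $1\le s\le2^I$.

**Theorem 1.** *Fix any dataset in an admissible space. With probability at least $1-1/n$ over $\pi$, every possible call $\mathrm{Search}(M,j)$ is correct and makes $O(\chi(M,j)\,k\,n^\alpha\log^5n)$ queries.*

The guarantee is simultaneous, so one permutation serves any number of adaptively chosen calls. We next show that sampling makes the global problem uncrowded.

**Theorem 2.** *For every $P$ on an admissible space, $\mathbb E\,\chi(\emptyset,k)=O(k\log^3n)$. Hence*
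$$Q_{\rm OPT}(n,k)=O(k^2n^\alpha\log^8n).$$

Informally, the nearly optimal medoids form a set of dimension at most $\gamma<2$, whatever the distribution. PAM needs a stronger statement, because its current medoids depend on the sample.

**Theorem 3.** *For every $P$ on an admissible space, with probability at least $1-1/n$,*
$$\max_{|M|<k}\chi(M,1)\le\exp\big(O(\sqrt{k\log n})\big).$$
*Hence $Q_{\rm PAM}(n,k,T)\le(T+1)\,n^\alpha\exp(O(\sqrt{k\log n}))$.*

The proof shows that near-ties at $q$ separate scales have probability $e^{-\Omega(q^2)}$. There are $n^{O(k)}$ medoid sets, so $q$ is at most of order $\sqrt{k\log n}$.

**Note on assumptions:** Finiteness of $\Omega$ is a convenience. Given a continuous distribution, draw a population of $n^3$ points and resample $n$ of them with replacement. This changes the law of the dataset by at most $1/n$ in total variation. The query upper bounds therefore apply whenever that population, suitably scaled, is admissible with probability $1-o(1)$.

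**Running time:** For $j=1$, the terms of (2) are shared among descendants, so the running time obeys the same bound up to logarithmic factors. For $j=k$, Algorithm 1 enumerates $n^{O(k)}$ sets, and Theorem 2 bounds only the distance computations.

## 6 Lower Bounds

The union bound over all medoid sets in Theorem 3 may look wasteful, since PAM visits few of them. However, a distribution can steer PAM to a bad one.

**Theorem 4.** *Let $B\ge8$, let $K$ be sufficiently large in terms of $D$, and let $1\le k\le\log^2n$. For every $0\le T\le\infty$:*

*(a) Both $Q_{\rm OPT}(n,k)$ and $Q_{\rm PAM}(n,k,T)$ are $\tilde\Omega(n^\alpha)$.*

*(b) If $k\ge2$, then $Q_{\rm PAM}(n,k,T)\ge n^\alpha\exp\big(\Omega(\sqrt{\min\{k,\log n\}\log n})\big)$.*

*(c) If $D>8$ and $k\ge\log n$, then $Q_{\rm PAM}(n,k,T)=\tilde\Omega(n^2)$.*

In the construction, the last medoid is chosen from a weighted cube. Sampling leaves a random imbalance in each coordinate of the cube, which would normally eliminate most candidates. Each earlier medoid is chosen from a grid that we call a *dial*. The best dial setting approximates some of the imbalances. Once selected, it truncates the distances to certain *counterweight* points by just the amount that cancels those imbalances.

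The dials hold $\Theta(k\log n)$ bits in total. Cancelling $h$ coordinates to $\Theta(h)$ bits each takes $\Theta(h^2)$ bits, so we again reach $h\asymp\sqrt{k\log n}$. The SWAP phase makes fewer than $k$ exchanges and keeps the hard medoid.

## 7 Conclusions and Limitations

In bounded dimension, sampling supplies enough separation to find the exact $k$-medoids optimum from $\tilde O(k^2n^\alpha)$ distances. PAM with $O(k)$ swaps has the same exponent when $k=o(\log n)$, and loses it when $k$ is of order $\log n$. Assumptions on the gaps, such as those of BanditPAM++, thus cannot be replaced by independence and low dimension alone.

Our results are asymptotic, the constants grow quickly with $D$, and we report no experiments. The hard spaces are constructed metrics that depend on $n$, so the lower bounds do not address Euclidean data. We have not determined the constant in $\exp(\Theta(\sqrt{k\log n}))$, the best dependence on large $T$, or the least $D$ for which Theorem 4(c) holds.

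# Appendix

## 1 NetPAM: Additional Details

The nets are built from the top down, in the manner of [12, 13]. At level $i$, every datapoint lists the $O(1)$ points of $V_i$ within distance $4\cdot2^i$ of it.

To build $V_i$, start with $V_{i+1}$, whose points are their own parents. Scan the data, and add each point at distance at least $2^i$ from the current $V_i$, choosing its parent from its level-$(i+1)$ list. A second scan creates the new lists.

If $y\in V_i$ and $d(x,y)\le4\cdot2^i$, then the parent of $y$ is within $6\cdot2^i$ of $x$, so it is on the previous list of $x$. Each parent has $O(1)$ children. Both scans therefore take $O(1)$ queries per datapoint.

## 2 Proofs of Theorems 1, 2, 3 and 4

### 2.1 Proof of Theorem 1

Fix $M,Y,\eta,i$. The bracket in (2) has absolute value at most $2^{i+1}$. If $m_i=n$, the $i$-th term is exact. Otherwise, Hoeffding's inequality for sampling without replacement [21] shows that its error exceeds $\eta/I$ with probability at most $2\exp(-A/(8I^2))\le2n^{-5k}$.

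There are at most $(2n+1)^k$ pairs $(M,Y)$ and $O(\log^2n)$ pairs $(\eta,i)$. The exact terms telescope. So, with probability at least $1-1/n$,
$$|\hat L_\eta(Y)-L(M\cup Y)|\le\eta\quad\text{for all }M,Y,\eta.$$
On this event every minimizer survives every round, which proves correctness. Also $S\subseteq S(4\eta)$ after round $\eta$. Hence $S\subseteq S(8\eta)$ at the start of round $\eta$. For the first round this holds because all losses are at most $2^{2I}$.

The set $S^{(i)}$ is $2^i$-separated and lies within $2^{i+1}$ of $S$. Writing $y=\eta/2^i$, we get
$$|S^{(i+1)}|\le|S^{(i)}|\le\min\{n,\ O(\chi(1+y^\gamma))\}.$$
If $y\le1$, level $i$ costs $O(\chi n)$ queries. If $y>1$, we use $\min\{1,z\}\le z^{\gamma/2}$ to obtain $m_i\le1+n(An/y^2)^{\gamma/2}$. The level then costs $O(\chi n(An)^{\gamma/2})=O(\chi An^\alpha)$. Summing over $(\eta,i)$, and adding $kn$ for the first line of the algorithm, gives the bound. ∎

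### 2.2 A covering lemma

For each $r\in\{1,2,4,\dots,2^I\}$, fix a maximal $r$-separated set $\mathcal N_r\subseteq\Omega$. A *cell* is a ball $B(c,r)$ with $c\in\mathcal N_r$, indexed by $(c,r)$. Cells do not depend on the data.

Let $\Lambda^2\ge C_0\log n$, where $C_0$ is a large constant. For a given $\eta$, a cell is *heavy* if
$$nP(B(c,r))\ge\Lambda^2(1+\eta/r)^2,$$
and *light* otherwise. For a given call, a cell is *active* if it meets $S(\eta)$. Let $H(\eta)$ count the heavy active cells of all radii.

**Lemma 1.** *With probability at least $1-n^{-2}$, every call satisfies $\chi=O\big(\Lambda^2(1+\max_\eta H(\eta))\big)$.*

*Proof.* By Chernoff's inequality and a union bound, with the stated probability every light cell holds at most $2\Lambda^2(1+\eta/r)^2$ datapoints, for every $\eta$.

Fix $\eta$ and $s$. Mark the heavy active cells and the unique cell of radius $2^I$. For $x\in S(\eta)$, choose a cell of each radius containing $x$. Take the smallest radius that is at least $s$ and whose chosen cell is marked. Either $x$ lies in a marked cell of radius $s$, or it lies in a light cell of some radius $\rho\ge s$ that meets a marked cell of radius $2\rho$. There are $O(1+H(\eta))$ such light cells.

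If $\rho\ge\eta$, such a cell holds at most $8\Lambda^2$ datapoints. Otherwise, its datapoints can be covered by
$$\min\{8\Lambda^2(\eta/\rho)^2,\ K(\rho/s)^D\}=O\big(\Lambda^2(\eta/s)^\gamma\big)$$
balls of radius $s$. Here we bounded the minimum by the geometric mean with weights $D/(D+2)$ and $2/(D+2)$. ∎

### 2.3 Proof of Theorem 2

Take $\Lambda^2=C_0\log n$. Fix $\eta$ and $r$, and put $\Delta=\lfloor\eta/r\rfloor+1$. Let $U=B(c,r)$ be a heavy cell with $p=P(U)$, so that $np\ge\Lambda^2\Delta^2$. Insert $\Delta$ independent draws from $P(\cdot\mid U)$ at uniformly random positions in the dataset. Let $E_U$ be the event that every optimal medoid set of the enlarged dataset meets $B(c,4r)$.

If $U$ was active, then $E_U$ holds. To see this, let $L^*$ be the original optimum. Some set that meets $U$ had loss at most $L^*+\eta$, and it now has loss at most $L^*+\eta+2r\Delta$. A set avoiding $B(c,4r)$ consists of original points, so its new loss is at least $L^*+3r\Delta$. This is strictly larger.

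Let $n_U$ be the number of points of the enlarged dataset in $U$. The law of that dataset has density
$$\binom{n_U}{\Delta}\Big/\Big(\binom{n+\Delta}{\Delta}p^\Delta\Big)\le\Big(\frac{n_U}{np}\Big)^\Delta$$
with respect to $P^{n+\Delta}$. Except with probability $e^{-\Lambda^2/3}$, we have $n_U\le np+2\Lambda\sqrt{np}$. The density is then at most $\exp(2\Lambda\Delta/\sqrt{np})\le e^2$. Therefore
$$\Pr(U\text{ is active})\le e^2P^{n+\Delta}(E_U)+e^{-\Lambda^2/3}.$$

On any one dataset, $E_U$ holds for at most $4^DKk$ cells of radius $r$. Summing over cells and radii gives $\mathbb EH(\eta)=O(k\log n)$. Now bound the maximum in Lemma 1 by a sum over $\eta$, and use $\chi\le n$ on the exceptional event. This gives $\mathbb E\chi=O(k\log^3n)$. Theorem 1 and Markov's inequality give the query bound. ∎

### 2.4 Proof of Theorem 3

Let $q=\lceil C_1\sqrt{k\log n}\rceil$ for a large constant $C_1$, and let $\Lambda=30^q$. Fix $\eta$, $r$ and a set $M\subseteq\Omega$ with $|M|<k$. Write $F(x)=L(M\cup\{x\})$. The definitions of $S(\eta)$ and of active cells make sense even if $M$ is not part of the sample.

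A *chain* is a sequence of balls $A_0=B(c_0,r)$ and $A_i=B(b_i,2\rho_i)$ for $1\le i\le q$, with $c_0\in\mathcal N_r$ and $b_i\in\mathcal N_{\rho_i}$, that has three properties.

* **(i)** There are points $c_1,\dots,c_q$ such that, with $R_0=r$ and $R_i=d(c_0,c_i)$,
$$R_i\ge100R_{i-1},\qquad R_i/40<\rho_i\le R_i/20,\qquad d(b_i,c_i)\le\rho_i.$$
* **(ii)** $nP(A_i)\ge\Lambda^2(1+\eta/r)^2$ for $0\le i\le q$.
* **(iii)** $d(x,z)\le d(M,z)$ for all $x,z\in\bigcup_iA_i$.

For $i\ge1$ we have $A_i\subseteq B(c_i,0.15R_i)$, so the balls of a chain are disjoint. Chains do not depend on the data. Since $d(c_0,b_i)\le41\rho_i$, there are at most $|\Omega|(C\log n)^q$ of them. A chain is *tied* if all its balls meet $S(\eta)$.

**Step 1: Many heavy active cells give a tied chain.** Consider the centers of the heavy active cells of radius $r$. If $M=\emptyset$, put them in one group. Otherwise, discard the centers in $M$. Group the others by their nearest point of $M$ and by the power of two $R$ with $R\le d(c,M)<2R$. Split each group into $O(1)$ groups of diameter at most $R/4$. This gives $O(k\log n)$ groups.

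For a constant $C_2$, every subset of $\Omega$ splits into $C_2$ pieces whose diameters are smaller by a factor of 200. Suppose a group $Z_q$ has at least $2C_2^q$ centers. Repeatedly taking the largest piece gives $Z_q\supseteq\dots\supseteq Z_0$ with $|Z_0|\ge2$. In particular, $\operatorname{diam}Z_0\ge r$.

Choose $c_0\in Z_0$, and let $c_i$ be a point of $Z_i$ farthest from $c_0$. Then
$$R_i\ge\tfrac12\operatorname{diam}Z_i\ge100\operatorname{diam}Z_{i-1}\ge100R_{i-1}.$$
Choose $\rho_i$ and $b_i$ as in (i). Each $A_i$ contains $B(c_i,r)$, so it satisfies (ii) and meets $S(\eta)$. If $M\ne\emptyset$, all the balls lie within $0.3R$ of $c_0$. Then $d(x,z)\le0.6R\le d(M,z)$, which is (iii).

Thus, if no chain is tied, there are only $O(kC_2^q\log n)$ heavy active cells of radius $r$.

**Step 2: Reduction to the counts.** Fix a chain. Replace the dataset by a Poisson process of intensity $nP$. Conditioning on its size being $n$ later costs a factor $O(\sqrt n)$.

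Color the points red or blue by independent fair coins. Let $E$ be the event that every $A_i$ contains a red point and that the numbers
$$f_i=\min\{F(x):x\in A_i\text{ red}\}$$
are all within $\eta$ of one another. If the chain is tied, choose one witness in each ball. All of them are red with probability $2^{-q-1}$, and then $E$ holds. So $\Pr(\text{tied})\le2^{q+1}\Pr(E)$.

Generate the blue points in $A_j$ as the first $N_j$ terms of an infinite independent sequence with law $P(\cdot\mid A_j)$. Condition on these sequences, on all red points, and on the blue points outside the chain. The counts $N_j$ remain independent Poisson variables, with means $\mu_j\ge\Lambda^2(1+\eta/r)^2/2$. The event $E$ is now a set of count vectors.

**Step 3: Two vectors in $E$ with the same sum are close.** Let $u$ be the difference of two such vectors. Let $F,F'$ be their loss functions and $f_i,f_i'$ their minima. By (iii), on the chain we have
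$$F'(x)-F(x)=\sum_z\epsilon_z\,d(x,z).$$
The sum contains $|u_j|$ points of $A_j$, each with sign $\epsilon_z=\operatorname{sign}u_j$. Note that $\sum_z\epsilon_z=0$.

The red points are fixed, so $f_i'-f_i$ lies between the minimum and the maximum of $F'-F$ on $A_i$. Hence it equals $\int(F'-F)\,d\nu_i$ for some probability measure $\nu_i$ on $A_i$. For $i\ge1$, define
$$\psi_i(z)=\int\big(d(x,z)-d(x,c_0)\big)\,d(\nu_i-\nu_0)(x).$$
Then
$$\Big|\sum_z\epsilon_z\psi_i(z)\Big|=|(f_i'-f_0')-(f_i-f_0)|\le2\eta.$$
The triangle inequality gives three bounds.

* If $z\in A_j$ with $j<i$, then $|\psi_i(z)|\le2d(z,c_0)\le3R_j$.
* For every $z$, $|\psi_i(z)|\le2\max_{x\in A_i,\,y\in A_0}d(x,y)\le3R_i$.
* If $z\in A_i$, then $\psi_i(z)\le(0.3R_i-0.85R_i)-(0.85R_i-2r)\le-R_i$.

It follows that
$$|u_i|\le\frac{2\eta}r+3\sum_{j>i}|u_j|+3\sum_{j<i}100^{j-i}|u_j|.\tag{3}$$
This also holds for $i=0$, because $\sum_ju_j=0$.

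Choose $i$ to maximize $10^i|u_i|$, so that $|u_j|\le10^{i-j}|u_i|$ for all $j$. Each of the last two terms of (3) is then at most $|u_i|/3$. Hence $|u_i|\le6\eta/r$, and $|u_j|\le6\cdot10^q\eta/r$ for all $j$.

**Step 4: Summing the probabilities.** By Step 3, at most $(6\cdot10^q(1+\eta/r))^q$ vectors in $E$ have any given sum. For $\mu\ge1$, the Poisson probabilities satisfy
$$p_\mu(N)\le C\mu^{-1/2}e^{-|N-\mu|/\sqrt\mu}.$$
This follows from $\max_Np_\mu(N)=O(\mu^{-1/2})$ and the identity $p_\mu(N)=p_{\mu e^t}(N)e^{\mu(e^t-1-t)-t(N-\mu)}$ at $t=\pm\mu^{-1/2}$.

Let $\mu_*=\max_j\mu_j$. A vector with sum $v$ has probability at most
$$C^{q+1}\Big(\prod_j\mu_j^{-1/2}\Big)\exp\Big(-\big|v-\textstyle\sum_j\mu_j\big|/\sqrt{\mu_*}\Big).$$
Summing the exponential over $v$ gives $O(\sqrt{\mu_*})$, which cancels one factor of the product. Therefore
$$\Pr(E)\le C^{q+1}(10^q/\Lambda)^q=C^{q+1}3^{-q^2}.$$

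Take a union bound over $M,\eta,r$ and chains. In the original model, some chain is tied with probability at most
$$n^{O(k)}(C\log n)^{q+2}\,3^{-q^2}\le n^{-2},$$
provided $C_1$ is large. Step 1 and Lemma 1 now give $\chi(M,1)\le e^{O(q)}$ for all $M$. PAM requires at most $k(T+1)$ calls, so Theorem 1 completes the proof. ∎

### 2.5 Proof of Theorem 4

Write $\ell=\log n$. Let $0\le h\le m$ be integers, with $h=0$ if $k=1$. Set
$$N=2^m,\qquad G=\lceil2^{h/D}\rceil+4,\qquad W=(2G+1)^{\lceil h/(k-1)\rceil},$$
where $W=1$ if $h=0$. Suppose that
$$n^{1/4}\le N\le n/\ell^7,\qquad G^2W^2\le\sqrt N,\qquad N^{D+2}\le n^D4^h.\tag{4}$$
We prove that $Q_{\rm PAM}=\tilde\Omega(nN)$, and that the same bound holds for $Q_{\rm OPT}$ when $h=0$. Step 8 chooses the parameters. Since $k\le\ell^2$, tildes absorb powers of $k$.

**Step 1: The coarse geometry.** The space consists of $2k$ small *sites*, arranged in three blocks.

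* The sites $a_1,\dots,a_{k-1}$ occupy the positions $1/k,\dots,(k-1)/k$ of a line. They are numbered in an order in which BUILD could select them if they formed the whole dataset.
* The site $a_k$ is a block by itself.
* The sites $b_1,\dots,b_k$ lie on another line, with spacing $1/k$.

Put $\sigma_t=(k+1-t)/(2k^2)$. The distances between blocks are
$$d_0(a_t,a_k)=1+\frac{k-t}n\quad(t<k),\qquad d_0(b_t,a_s)=\begin{cases}1&s\in\{t,k\},\\1+\sigma_t&\text{otherwise.}\end{cases}$$
Let $\omega=1/(10k)$. Give weight $1$ to each $a_t$ with $t<k$, weight $\omega$ to $a_k$, and weight $\omega/(2k)$ to each $b_t$. The probabilities of the sites are proportional to these weights.

On this weighted space, BUILD selects $a_1,\dots,a_k$ in order. Indeed, consider step $t<k$. The contribution of the first block to the loss is minimized by choosing $a_t$. Any other choice either increases this contribution by at least $1/k$, or is a tied site $a_s$ with $t<s<k$. The other blocks contribute at most $0.3/k$ in total, so only tied sites compete. Among those, the $b$-sites favor $a_t$ by $(\sigma_t-\sigma_s)\omega/(2k)$, while the contribution of $a_k$ varies by at most $k/n$.

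Finally, the set $\{a_1,\dots,a_k\}$ has loss $\omega/2$, and every set missing one of these sites has loss at least $\omega$. All these comparisons have margin $\Omega(k^{-4})$.

**Step 2: The fine geometry.** Put $\varepsilon=n^{-6}$, $w_i=\varepsilon2^{-i/D}$ and $\Gamma=\sqrt N\ell^2$. By the definition of $G$ and by (4),
$$\varepsilon\le Gw_h,\qquad w_h\sqrt N\le w_m\sqrt n.\tag{5}$$
Split $\{1,\dots,h\}$ as evenly as possible into sets $J_1,\dots,J_{k-1}$.

Each site $a_t$ consists of a *core* and three *anchors*. An anchor is at distance $1/n$ from every core point and $2/n$ from the other anchors. Each core point has probability $\ell^2/n$. The anchors share the rest of the site's probability equally, which is a $1-o(1)$ fraction of it.

* The core of $a_k$ is the *cube* $\{\pm1\}^m$, with $d(x,y)=\sum_iw_i|x_i-y_i|$. In this proof, subscripts on cube points denote coordinates.
* For $t<k$, the core of $a_t$ is a *dial*. Its points are the vectors $\theta\in\{-1,-1+1/G,\dots,1\}^{J_t}$. There are at most $W$ of them, placed in any order on a line with spacing $w_h$.
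* For $t<k$, the site $b_t$ consists of the *counterweights* $(i,\tau)$ with $i\in J_t$ and $\tau=\pm1$. If $J_t$ is empty, it is a single point.
* The site $b_k$ consists of $n^3$ *probes*.

Within each $b_t$, the points are equally likely and lie on a line with spacing $\varepsilon$. Let $\mu_i=\tilde\Omega(n)$ be the expected number of copies of $(i,\tau)$ in the dataset.

Points in different sites are at distance $d_0+e$. The correction $e$ is symmetric, and it is zero except in the following cases. Here $x$ is a cube point, $\theta$ is a point of dial $t$, $i\in J_t$, and $z$ is a probe:
$$
\begin{aligned}
e(\theta,x)&=\frac{w_h}{4m}\sum_{i\in J_t}\Big(1-\theta_ix_i+\frac{\theta_i^2}{2\sqrt N}\Big), & e(x,z)&=w_m\,\xi(x,z),\\
e(\theta,(i,\tau))&=\frac{w_i\Gamma}{\mu_i}(1+\tau\theta_i), & e(x,(i,\tau))&=\frac{w_i\Gamma}{\mu_i}(1+\tau x_i).
\end{aligned}
$$
The bits $\xi(x,z)\in\{0,1\}$ are chosen in Step 4.

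**Step 3: The space is admissible for every $\xi$.** All corrections lie in $[0,\varepsilon]$. Those involving a dial lie in $[0,w_h]$, by (5) and $G\Gamma/\mu_i=o(1)$.

Distances between blocks lie in $[1,1+1/k]$. Different sites of one block are at their line distance, which lies in $[1/k,1)$. This proves the triangle inequality for points in three different sites. It is clear for points in one site.

For two points in one site and a third elsewhere, we need $e$ to be 1-Lipschitz in each argument within a site. For anchors, dials, counterweights and probes, the range of $e$ is at most the spacing. On the cube, flipping $x_i$ changes $e$ by at most $2w_i$. So $d$ is a metric.

Next we count $r$-separated points in a ball of radius $R$. A line has $O(R/r)$ of them. In the cube, points of the ball agree on all coordinates with $w_i>R$. For a suitable $C$, points that agree on all coordinates with $w_i\ge r/C$ are closer than $r$. Only $D\log(CR/r)+1$ coordinates lie between these thresholds, so the count is $O((R/r)^D)$. Each site therefore obeys this bound.

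For the whole space there are three cases.

* If $r>2/n$, the points lie in different sites, so there are $O(R/r)$ of them.
* If $R<1/k$, the ball lies in one site.
* Otherwise, the ball meets $O(Rk)$ sites, each contributing $O((2/(nr))^D)$ points. The total is $O((R/r)^D)$, since $Rk\le(Rk)^D$ and $2k\le n$.

These constants depend only on $D$. All nonzero distances lie in $[n^{-7},2]$, so scaling by $n^7$ gives an admissible space.

**Step 4: The random instance.** Choose a cube point $x^*$ uniformly. Draw the bits $\xi(x,z)$ independently, with mean $1/2-\beta$ if $x=x^*$ and mean $1/2$ otherwise. Here $\beta=\ell^{C_3}/\sqrt n$ for a large constant $C_3$.

Let $n_C$ be the number of sampled cube points, and let $g_i$ be the sum of their $i$-th coordinates. Let $n_{i,\tau}$ count the copies of $(i,\tau)$. By Bernstein's and Hoeffding's inequalities and union bounds, the following hold with probability $1-o(1)$.

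* All site and anchor counts are within $\tilde O(\sqrt n)$ of their means, and $n_{i,\tau}/\mu_i=1+\tilde O(n^{-1/2})$.
* Each core point occurs between $1$ and $2\ell^2$ times.
* $|n_C-N\ell^2|\le\Gamma$, and $|g_i|\le\Gamma$ for all $i$.
* The sampled probes are distinct. For each $x$, the sum $\Xi(x)$ of $\xi(x,z)$ over sampled probes is within $\sqrt{n\ell}$ of its mean given $x^*$ and the sample.

Assume these events. For every medoid set, $L/n$ differs by $\tilde O(n^{-1/2})$ from the normalized loss in Step 1. Hence BUILD visits $a_1,\dots,a_k$ in order, and improving swaps stay within a site. Every global optimum also has one medoid in each $a_t$.

Moreover, these medoids lie in the cores. Suppose the only medoid in a site with $n_t$ datapoints moves from an anchor to the core. The site saves at least $(1/3-o(1))n_t/n=\tilde\Omega(1)$, while all other points together lose at most $n\varepsilon$.

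**Step 5: The dials measure the imbalances.** Consider BUILD step $t<k$ with $J_t\ne\emptyset$. The new medoid $\theta$ serves the cube, because $a_t$ is closer to $a_k$ than the earlier sites by at least $1/n>\varepsilon$. It also serves $a_t$ and $b_t$. Only three contributions depend on $\theta$.

First, since $|n_C/\sqrt N-\Gamma|\le\ell^2$, the cube contributes
$$\text{const}+\frac{w_h\Gamma}{8m}\sum_{i\in J_t}(\theta_i-g_i/\Gamma)^2+\tilde O(w_h).$$
Second, the counterweights contribute a constant plus $\tilde O(\varepsilon\Gamma/\sqrt n)=\tilde O(Gw_h)$. Third, the dial's own points contribute some $U_t(\theta)\in[0,2W^2\ell^2w_h]$.

Compare the selected $\theta$ with the grid point nearest to $(g_i/\Gamma)_{i\in J_t}$. Using $W\ge G$ and (4),
$$\sum_{i\in J_t}(\theta_i-g_i/\Gamma)^2\le m/G^2+\tilde O(W^2/\Gamma)=\tilde O(G^{-2}).$$
Thus, after $k-1$ steps,
$$|\Gamma\theta_i-g_i|=\tilde O(\sqrt N/G)\qquad\text{for all }i\le h.\tag{6}$$

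**Step 6: PAM selects $x^*$ and keeps it.** Place a medoid in every dial and one at the cube point $x$. The counterweight $(i,\tau)$ is served by its dial or by $x$. Note that
$$\min\{1+\tau\theta_i,\ 1+\tau x_i\}=\begin{cases}1+\theta_ix_i&\tau=x_i,\\0&\tau=-x_i.\end{cases}$$
The total loss is therefore exactly
$$\text{const}+\sum_{t<k}U_t(\theta)-\sum_{i\le m}w_ig_ix_i+\sum_{i\le h}w_i\Gamma\frac{n_{i,x_i}}{\mu_i}(1+\theta_ix_i)+w_m\Xi(x).\tag{7}$$
At the dial settings chosen by BUILD, the two sums over $i$ equal a constant plus
$$\sum_{i\le h}w_i(\Gamma\theta_i-g_i)x_i-\sum_{i>h}w_ig_ix_i+\tilde O(\varepsilon).$$
By (5) and (6), this is $\tilde O(w_h\sqrt N)=\tilde O(w_m\sqrt n)$, with logarithmic factors independent of $C_3$. On the other hand, for $x\ne x^*$,
$$\Xi(x)-\Xi(x^*)\ge\beta\cdot\tilde\Omega(n)-2\sqrt{n\ell}.$$
For large $C_3$, the unique minimizer of (7) over $x$ is thus $x^*$, and BUILD selects it. If $h=0$, every dial is a single point, so the global optimum also contains $x^*$.

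Now consider SWAP. With $x=x^*$, the unique minimizer of (7) over a dial is the corner $\theta_i=-x_i^*$. Indeed, any other setting increases the counterweight sum by at least
$$\frac{w_h\Gamma}{2G}\ge\frac G2W^2\ell^2w_h>2W^2\ell^2w_h,$$
which exceeds the range of $U_t$. So whenever PAM exchanges a dial medoid, it moves to this corner.

Such a move does not increase the $i$-th counterweight term when $x_i=x_i^*$, and does not decrease it when $x_i\ne x_i^*$. Hence $x^*$ remains the unique best cube point. By induction, PAM makes at most $k-1$ swaps, and $x^*$ is the only cube point in its output.

**Step 7: Finding $x^*$ is expensive.** We use the standard change of measure for bandits [22]. Reveal to the algorithm the identities of all sampled points and the whole construction, except $x^*$ and $\xi$. Each query then reveals at most one bit of $\xi$. A successful algorithm with budget $Q$ yields a guess that equals $x^*$ with probability at least $2/3-o(1)$.

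Run the algorithm with all bits fair. Let $q_x$ be the expected number of distinct bits $\xi(x,\cdot)$ that it reads, and let $p_x$ be the probability that it guesses $x$. Then $\sum_xq_x\le Q$ and $\sum_xp_x\le1$.

By the chain rule, the relative entropy of this transcript with respect to the transcript under $x^*=x$ is $-\frac12q_x\ln(1-4\beta^2)\le4\beta^2q_x$. Pinsker's and Jensen's inequalities give
$$\frac23-o(1)\le\frac1N\sum_x\Big(p_x+\sqrt{2\beta^2q_x}\Big)\le\frac1N+\sqrt{2\beta^2Q/N}.$$
Hence $Q=\Omega(N/\beta^2)=\tilde\Omega(nN)$.

**Step 8: Choice of parameters.** For (a) and (b), take $m=\lfloor(D\ell+2h)/(D+2)\rfloor$. The last condition of (4) holds, and
$$nN\ge\tfrac12\,n^\alpha\,2^{2h/(D+2)}.$$

For (a), take $h=0$. The other conditions are immediate.

For (b), take $h=\lfloor c\sqrt{\min\{k,\ell\}\,\ell}\rfloor$ with $0<c<1$. Then $h\le c\ell$ and $\log(GW)=O(h+h^2/k)=O(c\ell)$, while $N\ge n^{1/3}/2$. For sufficiently small $c=c(D)$, both $h\le m$ and (4) hold. Since $h=\Omega(\sqrt\ell)$, the logarithmic losses are absorbed in the exponential.

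For (c), take $h=m=\lfloor\log(n/\ell^7)\rfloor\le k-1$. Then $W=2G+1$, so $G^2W^2=O(N^{4/D})\le\sqrt N$ because $D>8$. The last condition of (4) reads $N\le n$. We obtain $\tilde\Omega(nN)=\tilde\Omega(n^2)$. ∎
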